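# When Do Small Changes in Susceptibility to Persuasion Compound?

Claude

*Autonomous unpublished manuscript*

## Abstract

Abebe, Kleinberg, Parkes and Tsourakakis proposed steering the opinions in a network by changing how susceptible its agents are to persuasion. If susceptibility can be changed only by a factor $1\pm\varepsilon$, one such intervention moves the degree-weighted average opinion by $O(\varepsilon)$. We ask:

> If the intervention is repeated, and the opinions expressed in each round become the innate opinions of the next, how far can the eventual consensus be moved?

Our answer depends on the sum $N$ of the relative gaps in the Laplacian spectrum, which is $O(\log n)$ for an unweighted network of $n$ agents. On every connected undirected network, the consensus moves by at most $\sqrt{1-(1-\varepsilon^2)^N}\le\varepsilon\sqrt N$, however many rounds are used. On every connected vertex-transitive network, there are innate opinions for which it can be moved by $\sqrt{1-e^{-c\varepsilon^2N}}$, where $c>0$ depends only on the baseline susceptibility. On these networks, $\varepsilon\asymp N^{-1/2}$ is therefore the threshold between negligible influence and handing the consensus to a vanishing minority. If the innate opinions on such a network are instead i.i.d. and $\varepsilon\le1/5$, the expected shift remains $O(\varepsilon)$.

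## 1 Introduction

A campaign can affect a debate without arguing for either side, by making some participants firmer and others more receptive. Abebe et al. [1] formalized this in the Friedkin–Johnsen model [7], where a planner chooses each agent's resistance to persuasion from an interval $[\ell,u]$. With a wide interval, they found that a single intervention can have a very large effect. The best single intervention can be computed in polynomial time [2, 5].

It is natural to expect a real planner to have a narrow interval but many opportunities. Discussions recur, and people enter each one with the views they formed in the last. Repetition then has two competing effects. Each round lets the planner move the average a little. Each round also uses up disagreement, and once the agents agree, their susceptibilities no longer matter.

> **Problem 1.** A planner may change every agent's susceptibility by a factor $1\pm\varepsilon$ in each of an unlimited number of discussions on a fixed network. How far can the final consensus be moved, and which property of the network determines this?

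**The Present Work.** We identify a spectral quantity $N(G)$ that counts the time scales on which the network $G$ resolves disagreement. It is bounded on expanders, of order $\log\log n$ on hypercubes, and of order $\log n$ on cycles. We prove three results.

First, on every connected undirected network the shift is at most $\varepsilon\sqrt{N(G)}$ (Theorem 7). This follows from a norm bound for arbitrary products of equilibrium matrices, whose constant cannot be improved.

Second, the bound has the right order on *each* connected vertex-transitive network, for worst-case innate opinions and a fixed baseline susceptibility (Theorem 11). Once $\varepsilon^2N(G)$ is large, the planner's control is almost complete. On a long cycle, for example, resistances in $[0.49,0.51]$ suffice to bring everyone arbitrarily close to the opinion of a suitably placed, arbitrarily small minority.

Third, placement matters. With i.i.d. innate opinions on a vertex-transitive network and $\varepsilon\le 1/5$, unlimited repetition gains only $O(\varepsilon)$ in expectation (Theorem 15).

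## 2 Model

Let $G=(V,E)$ be a connected simple undirected graph on $n\ge2$ agents, with random walk matrix $P$ and Laplacian $L=I-P$. Agent $i$ has an innate opinion $s_i\in[0,1]$ and a resistance $\alpha_i\in[\ell,u]$, where $0<\ell<u<1$. With $A=\operatorname{Diag}(\alpha)$, the equilibrium opinions of [1] solve $z=As+(I-A)Pz$.

We measure susceptibility by the odds $\beta_i=(1-\alpha_i)/\alpha_i$. With $B=\operatorname{Diag}(\beta)$,
$$z=M(\beta)s,\qquad M(\beta)=(I-(I-A)P)^{-1}A=(I+BL)^{-1}.$$
The constraint on $\alpha_i$ becomes
$$h(1-\varepsilon)\le\beta_i\le h(1+\varepsilon),\qquad \varepsilon=\frac{u-\ell}{u+\ell-2u\ell}\in(0,1),$$
where the midpoint $h>0$ is the *baseline*. We use $h$ and $\varepsilon$ as parameters. The letters $c,C$ denote positive constants that depend only on $h$ and may change from line to line.

Let $\pi_i=\deg(i)/2|E|$ and $\langle x,y\rangle=\sum_i\pi_ix_iy_i$. Norms $\|\cdot\|_p$ and adjoints are taken with respect to $\pi$, and $\|\cdot\|=\|\cdot\|_2$. Write $\bar x=\langle x,\mathbf 1\rangle$ and $\sigma(x)=\|x-\bar x\mathbf 1\|$. The matrix $L$ is self-adjoint, with spectrum in $[0,2]$.

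**Definition 2.** A *campaign* is a sequence of admissible vectors $\beta^1,\beta^2,\dots$. It produces opinions $x_0=s$ and $x_t=M(\beta^t)x_{t-1}$. The *gain* $\Delta_T(s)$ is the maximum of $\bar x_T-\bar s$ over campaigns. We put
$$\Delta(s)=\sup_T\Delta_T(s),\qquad \Delta(G)=\sup_{s\in[0,1]^n}\Delta(s).$$

A round with $\beta\equiv h$ preserves the average, so $\Delta_T(s)$ is nonnegative and nondecreasing in $T$. Minimization reduces to maximization by replacing $s$ with $\mathbf 1-s$.

**Definition 3.** Let $0=\lambda_0<\lambda_1<\dots<\lambda_r$ be the distinct eigenvalues of $L$. The *scale count* of $G$ is
$$N=N(G)=\sum_{k=1}^r\delta_k,\qquad \delta_k=1-\frac{\lambda_{k-1}}{\lambda_k}.$$

We have $\delta_1=1$ and $\delta_k\le\ln(\lambda_k/\lambda_{k-1})$ for $k\ge2$. Since $\lambda_1\ge 1/(2|E|\operatorname{diam}G)\ge n^{-3}$ [6, Lemma 1.9],
$$1\le N\le1+\ln(\lambda_r/\lambda_1)\le2+3\ln n.\tag{1}$$

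**Example 4.** The complete graph has $N=1$, and expanders have $N=O(1)$ by (1). The $d$-dimensional hypercube has $\lambda_k=2k/d$, so $N$ is the harmonic number $H_d=\Theta(\log\log n)$. The cycle has $\lambda_k=2\sin^2(\pi k/n)$ for $k\le n/2$. Consecutive nonzero eigenvalues have ratio at most $4$, so $\delta_k=\Theta(\ln(\lambda_k/\lambda_{k-1}))$ for $k\ge2$, and $N=\Theta(\log n)$.

We first record that the planner needs no foresight. The underlying fact, that all equilibrium opinions respond to a resistance in the same direction, appears in [2, Lemma 5.2].

**Theorem 5.** *Every campaign converges to a consensus. The greedy campaign, which solves the unbudgeted opinion maximization problem of [1] in each round, maximizes every coordinate of every $x_t$ simultaneously.*

*Proof.* The matrices $M(\beta)$ form a compact family of entrywise positive stochastic matrices. Hence the nested intervals $[\min x_t,\max x_t]$ shrink geometrically.

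The map $z\mapsto\big(\max_{\alpha\in[\ell,u]}\{\alpha s_i+(1-\alpha)(Pz)_i\}\big)_{i}$ is a contraction in the maximum norm. Its fixed point $z^*$ is the equilibrium for the maximizing resistances. For any admissible $A$ we have $z^*\ge As+(I-A)Pz^*$, and so $z^*\ge M(\beta)s$. Thus $z^*$ is the outcome of a greedy round and dominates every other outcome. Since the matrices $M(\beta)$ are nonnegative, induction on $t$ completes the proof. ∎

Without intervention the consensus is $\bar s$. So $n\Delta(s)$ is exactly the largest possible increase in the limiting total sum of opinions.

For a campaign of $T$ rounds, let $W=M(\beta^T)\cdots M(\beta^1)$, and call $f=W^*\mathbf 1$ its *influence density*. Then $f\ge0$, $\bar f=1$, and $\bar x_T=\langle f,s\rangle$. The largest gain of this campaign over all $s$ is $\frac12\|f-\mathbf 1\|_1$, attained by the indicator of $\{f>1\}$.

The next lemma shows that compounding requires the planner to change targets over time.

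**Lemma 6.** *If the same $\beta$ is used in every round, then $\frac{1-\varepsilon}{1+\varepsilon}\le f\le\frac{1+\varepsilon}{1-\varepsilon}$. In particular, the gain is at most $2\varepsilon$.*

*Proof.* The matrix $M(\beta)^*=(I+LB)^{-1}$ is nonnegative and fixes the vector $1/\beta$. Apply its powers to $h(1-\varepsilon)/\beta\le\mathbf 1\le h(1+\varepsilon)/\beta$. ∎

## 3 An Upper Bound for All Networks

In this section we bound the gain of arbitrary campaigns. Put
$$K=\frac1{1-\varepsilon^2},\qquad N_T=\min\{N,H_T\},\qquad H_T=\sum_{t=1}^T\frac1t.$$

**Theorem 7.** *On every connected undirected network, every campaign of $T\ge1$ rounds has operator norm $\|W\|^2\le K^{N_T}$. Consequently, for all $s\in[0,1]^n$,*
$$\Delta_T(s)\le\sigma(s)\sqrt{K^{N_T}-1},\qquad \Delta_T(s)^2\le1-(1-\varepsilon^2)^{N_T}\le\varepsilon^2N_T.$$
*The same bounds hold for $\Delta(s)$ with $N$ in place of $N_T$.*

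A single round can increase $\|\cdot\|$, so multiplying one-round estimates gives a bound exponential in $T$. We instead construct a potential, the maximum of one quadratic form per eigenvalue, that no round can increase. Let $\Pi_j$ be the orthogonal projection onto the eigenspace of $\lambda_j$. For $0\le k\le r$ define
$$Q_k(g)=\sum_{j\le k}\|\Pi_jg\|^2+\sum_{j>k}\frac{\lambda_k}{\lambda_j}\|\Pi_jg\|^2,\qquad D_k=\prod_{j=1}^k\frac1{1-\varepsilon^2\delta_j},$$
and let $\Phi(g)=\max_kQ_k(g)/D_k$.

**Lemma 8.** *For every admissible $\beta$ and every $f\in\mathbb R^n$, we have $\Phi(M(\beta)^*f)\le\Phi(f)$.*

*Proof.* Let $g=M(\beta)^*f$, so that $f=g+LBg$. Let $k$ attain the maximum in $\Phi(g)$, and put $L_k=\sum_j\min(\lambda_j,\lambda_k)\Pi_j$. Expanding the nonnegative form $Q_k$ gives
$$Q_k(f)\ge Q_k(g)+2\langle L_kg,Bg\rangle.$$
It suffices to show that the last term is nonnegative. For $k=0$ it vanishes.

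For $k\ge1$, set
$$a=\sum_{j<k}\|\Pi_jg\|^2,\qquad b=\sum_{j\ge k}\frac{\lambda_k}{\lambda_j}\|\Pi_jg\|^2.$$
Then $Q_k(g)=a+b$ and $Q_{k-1}(g)=a+(1-\delta_k)b$. The choice of $k$ gives $Q_{k-1}(g)\le(1-\varepsilon^2\delta_k)Q_k(g)$, which rearranges to $(1-\varepsilon^2)b\ge\varepsilon^2a$. Since $\sum_{j\ge k}\|\Pi_jg\|^2\ge b$, it follows that
$$\sum_{j\ge k}\|\Pi_jg\|^2\ge\varepsilon^2\|g\|^2.$$

Write $\mathcal E=\langle L_kg,g\rangle$. The last display gives $\lambda_k\varepsilon^2\|g\|^2\le\mathcal E$. The spectrum of $L_k$ lies in $[0,\lambda_k]$, so $\|L_kg\|^2\le\lambda_k\mathcal E$. Multiplying these inequalities yields $\varepsilon\|g\|\|L_kg\|\le\mathcal E$. Therefore
$$\langle L_kg,Bg\rangle\ge h\big(\mathcal E-\varepsilon\|g\|\|L_kg\|\big)\ge0.\qquad∎$$

The bound in terms of $T$ uses the time-dependent potential $\Psi_t(x)=\|x\|^2+2t\langle x,hLx\rangle$.

**Lemma 9.** *For every campaign and every $x_0\in\mathbb R^n$, we have $\Psi_T(x_T)\le K^{H_T}\|x_0\|^2$.*

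*Proof.* Fix $t\ge1$, and write $x=x_t$ and $v=hLx$. Then $x_{t-1}=x+w$, where $w_i=(1+\theta_i)v_i$ and $|\theta_i|\le\varepsilon$. Expanding, and dropping the nonnegative term containing $\langle w,hLw\rangle$, shows that $\Psi_{t-1}(x_{t-1})-(1-\varepsilon^2/t)\Psi_t(x_t)$ is at least
$$\sum_i\pi_i\Big[\frac{\varepsilon^2}{t}x_i^2+2(\theta_i+\varepsilon^2)x_iv_i+\big((1+\theta_i)^2+4(t-1)(1+\theta_i)\big)v_i^2\Big].$$
The coefficient of $v_i^2$ is at least $t(1+\theta_i)^2$, and
$$\varepsilon^2(1+\theta_i)^2-(\theta_i+\varepsilon^2)^2=(1-\varepsilon^2)(\varepsilon^2-\theta_i^2)\ge0.$$
So each bracket is nonnegative. Now multiply over $t$ and use Bernoulli's inequality in the form
$$(1-\varepsilon^2\delta)^{-1}\le K^\delta\qquad(0\le\delta\le1).\tag{2}$$
This gives the claim. ∎

*Proof of Theorem 7.* We have $Q_r(g)=\|g\|^2$ and $\Phi(g)\le\|g\|^2$. Lemma 8 and (2) give
$$\|W^*g\|^2\le D_r\Phi(W^*g)\le D_r\Phi(g)\le K^N\|g\|^2.$$
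Lemma 9 gives $\|W\|^2\le K^{H_T}$. Thus $\|f-\mathbf 1\|^2=\|f\|^2-1\le K^{N_T}-1$. The first gain bound follows by applying Cauchy–Schwarz to
$$\bar x_T-\bar s=\langle f-\mathbf 1,\,s-\bar s\mathbf 1\rangle.$$

For the second, note that $\sigma(s)^2\le\bar s\le1-\Delta_T(s)\le1-\Delta_T(s)^2$. Substituting into the first bound and rearranging gives $\Delta_T(s)^2\le1-K^{-N_T}$. This is at most $\varepsilon^2N_T$ because $N_T\ge1$. ∎

The norm bound also limits polarization: no campaign can multiply the variance $\sigma^2$ of the opinions by more than $K^N$. The next example shows that the constant in Theorem 7 is best possible.

**Example 10.** Fix $h,\varepsilon$ and an integer $m\ge1$. Let $G$ be the Cartesian product of complete graphs of sizes $q,q^2,\dots,q^m$, and let $q\to\infty$. If $d$ is the degree of $G$, the eigenvalues of $L$ are the subset sums of the numbers $\mu_j=q^j/d$. The nonzero ones lie in the intervals $[\mu_j,\mu_jq/(q-1)]$, so $N\le m+o(1)$.

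Mark a fraction $(1-\varepsilon)/2+o(1)$ of the values of each coordinate. Let $W_j$ consist of $\lceil\sqrt q/\mu_j\rceil$ rounds in which $\beta_i=h(1-\varepsilon)$ if the $j$th coordinate of $i$ is marked, and $\beta_i=h(1+\varepsilon)$ otherwise. Take $W=W_1\cdots W_m$.

Then $f$ is the density of the endpoint of a walk that starts uniformly and moves by $W_1,\dots,W_m$ in turn. Since $M(\beta)=\int_0^\infty e^{-t}e^{-tBL}\,dt$, each round lasts an exponential time, during which coordinate $k$ is resampled at rate $\beta_i\mu_k$ when the walk is at $i$.

During $W_j$, coordinate $j$ is itself a Markov chain. It is resampled at rate at least $h(1-\varepsilon)\mu_j$, so it ends within total variation distance $o(1)$ of its stationary law. That law is proportional to $1/\beta$ and gives the marked values probability $1/2+o(1)$. Meanwhile, the coordinates $k<j$ move with probability $O(q^{-1/2})$.

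The $m$ marks of the endpoint therefore converge to independent fair coins. By Jensen's inequality,
$$\|f\|^2\ge\Big(\frac{1/4}{(1-\varepsilon)/2}+\frac{1/4}{(1+\varepsilon)/2}\Big)^m-o(1)=K^m-o(1).$$
Taking $s$ proportional to $f$ gives $\Delta(s)/\sigma(s)\ge\sqrt{K^N-1}-o(1)$.

## 4 A Matching Lower Bound for Vertex-Transitive Networks

Example 10 relies on a product structure, which keeps the scales from interfering. We now show that symmetry alone suffices. In this section $G$ is vertex-transitive, so $\pi$ is uniform.

**Theorem 11.** *There is $c=c(h)>0$ such that, for every connected vertex-transitive network and every $\varepsilon\in(0,1)$,*
$$1-e^{-c\varepsilon^2N}\le\Delta(G)^2\le1-(1-\varepsilon^2)^N.$$
*The lower bound is achieved with innate opinions in $\{0,1\}$ and at most $C/\lambda_1$ rounds.*

The campaign has one phase per scale. Each phase tilts the influence density toward an eigenvector, and we relabel the phases by independent random automorphisms to control their interaction.

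Decreasing $\varepsilon$ only restricts the planner. After halving it if necessary, we may assume $\varepsilon\le1/2$.

**Lemma 12.** *Every eigenvalue $\lambda>0$ has an eigenvector $\varphi$ with $2/5\le\|\varphi\|_1\le4$ and $\langle e^{|\varphi|},\mathbf 1\rangle\le36$.*

*Proof.* The projection onto the eigenspace commutes with all automorphisms, so its diagonal is constant. Hence there is a Gaussian vector $g$ in the eigenspace with standard normal coordinates. With $J=\langle e^{|g|},\mathbf 1\rangle$,
$$\mathbb E\big[\|g\|_1-J/10\big]\ge\sqrt{2/\pi}-\sqrt e/5>2/5.$$
Choose an outcome $\varphi$ for which the bracket is at least $2/5$. Jensen's inequality gives $J/10\le\|\varphi\|_1\le\ln J$. This forces $J\le36$ and $\|\varphi\|_1\le4$. ∎

The *phase* for $\lambda$ consists of $\tau=\lceil1+1/(h\lambda)\rceil$ rounds with $\beta_i=h(1-\varepsilon\operatorname{sgn}\varphi_i)$.

**Lemma 13.** *Let $W=M(\beta)^\tau$ be this phase, and let $f=W^*\mathbf 1$.*

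*(a) We have $1/3\le f\le3$ and $|f-\mathbf 1|\le4\varepsilon$.*

*(b) We have $\langle f,\varphi\rangle\ge\varepsilon/15$.*

*(c) Let $U$ be a uniform vertex, and let $Y$ have law $W(U,\cdot)$ given $U$. If $L\psi=\mu\psi$, then*
$$\mathbb E(\psi(U)-\psi(Y))^2\le(16h+4)\frac\mu\lambda\|\psi\|^2.$$

*Proof.* Part (a) follows from Lemma 6, and it also holds for every $f_t=(M(\beta)^*)^t\mathbf 1$.

For (b), pair the identity $f_{t-1}=f_t+LBf_t$ with $\varphi$. With $\nu=h\lambda/(1+h\lambda)$, this gives
$$\langle f_t,\varphi\rangle=(1-\nu)\langle f_{t-1},\varphi\rangle+\nu\varepsilon\langle f_t,|\varphi|\rangle.$$
Here $\langle f_0,\varphi\rangle=0$ and $\langle f_t,|\varphi|\rangle\ge2/15$. Since $\tau\ge1/\nu$, we obtain $\langle f,\varphi\rangle\ge(1-1/e)\,2\varepsilon/15\ge\varepsilon/15$.

For (c), the matrix $BL$ is self-adjoint and positive semidefinite for the inner product $\langle x,y\rangle_\beta=\langle x,B^{-1}y\rangle$. Using $1-(1+y)^{-\tau}\le\tau y$ for $y\ge0$,
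$$\sum_{i,j}\frac{\pi_i}{\beta_i}W_{ij}(\psi_i-\psi_j)^2=2\langle\psi,(I-W)\psi\rangle_\beta\le2\tau\langle\psi,BL\psi\rangle_\beta=2\tau\mu\|\psi\|^2.$$
The claim follows from $\beta_i\le2h$ and $h\tau\lambda\le4h+1$. ∎

*Proof of Theorem 11.* The upper bound is Theorem 7. We prove the lower bound in four steps.

**A random campaign.** Let $\Lambda\ge2$ be a constant, depending only on $h$, to be chosen below. Put $\mu_1=\lambda_1$, and let $\mu_{j+1}$ be the least eigenvalue that is at least $\Lambda\mu_j$, for as long as one exists. This gives $\mu_1,\dots,\mu_m$. The eigenvalues in $[\mu_j,\Lambda\mu_j)$ contribute at most $1+\ln\Lambda$ to $N$, so
$$m\ge N/(1+\ln\Lambda).\tag{3}$$

Let $\varphi_j,W_j,f_j$ belong to the phase for $\mu_j$. The phases have total length at most $\sum_j(4+1/h)/\mu_j\le C/\lambda_1$.

Let $\gamma_1,\dots,\gamma_m$ be independent uniform elements of the automorphism group $\Gamma$. The matrix $\widetilde W_j(x,y)=W_j(\gamma_jx,\gamma_jy)$ is again a product of admissible rounds. We use the campaign $W=\widetilde W_1\cdots\widetilde W_m$.

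Let $X_0$ be a uniform vertex, and draw $X_j$ from $\widetilde W_j(X_{j-1},\cdot)$. Given the automorphisms, the density of $X_m$ is the influence density of $W$. Let $X'$ be an independent uniform vertex, and define
$$\zeta_j=\gamma_jX_m,\qquad\zeta_j'=\gamma_jX'.$$
The $\zeta'_j$ are independent and uniform.

Let $\rho$ be the total variation distance between the laws of $\zeta=(\zeta_j)$ and $\zeta'=(\zeta'_j)$. Conditioning on the automorphisms gives $\rho\le\mathbb E\,\frac12\|W^*\mathbf 1-\mathbf 1\|_1$. So some choice of automorphisms and some $s\in\{0,1\}^n$ have gain at least $\rho$. It remains to bound $\rho$ from below.

**The bias at each scale.** Suppose inductively that $X_{j-1}$ is uniform. Since $\gamma_j$ is independent of it,
$$\Pr(\gamma_j=\gamma,\ X_j=x)=\frac{f_j(\gamma x)}{n|\Gamma|}.$$
Summing over $\gamma$ shows that $X_j$ is uniform too.

Let $\mathcal F_j$ be generated by $X_j,\gamma_{j+1},X_{j+1},\dots,\gamma_m,X_m$. The steps after time $j$ depend on the past only through $X_j$. Hence, for any function $F$ on $V$,
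$$\mathbb E[F(\zeta_j)\mid\mathcal F_j]=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}f_j(\gamma X_j)F(\gamma X_m).\tag{4}$$
By Lemma 13(a), the conditional density of $\zeta_j$ is therefore within $4\varepsilon$ of $1$. Note that $\zeta_{j+1},\dots,\zeta_m$ are $\mathcal F_j$-measurable.

Define the $\Gamma$-invariant pseudometric
$$d_j(x,y)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}|\varphi_j(\gamma x)-\varphi_j(\gamma y)|\le8.$$
Apply (4) with $F=\varphi_j$. Since $\bar\varphi_j=0$, we may replace $f_j$ there by $f_j-\mathbf 1$. Parts (a) and (b) of Lemma 13 then give
$$b_j:=\mathbb E[\varphi_j(\zeta_j)\mid\mathcal F_j]\ge\frac\varepsilon{15}-4\varepsilon\,d_j(X_j,X_m).\tag{5}$$

**Interference between scales.** By the triangle inequality and invariance,
$$\sum_jd_j(X_j,X_m)\le Z:=\sum_kZ_k,\qquad Z_k=\sum_{j<k}d_j(\gamma_kX_{k-1},\gamma_kX_k).$$
Given everything before step $k$, the pair $(\gamma_kX_{k-1},\gamma_kX_k)$ has the law of $(U,Y)$ in Lemma 13(c) for $W_k$. Thus the $Z_k$ are independent.

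Fix $k$, and let $a_p\in[0,8]$ be the term of $Z_k$ with $j=k-p$. Each $\varphi_j\circ\gamma$ is an eigenvector for $\mu_j$ with squared norm at most $72$. Lemma 13(c) therefore gives $\mathbb Ea_p\le C\Lambda^{-p/2}$, with $C$ independent of $\Lambda$. Also,
$$e^{Z_k}-1=\sum_pe^{a_1+\dots+a_{p-1}}(e^{a_p}-1)\le\sum_pe^{8p}a_p.$$
We can therefore choose $\Lambda$ so that $\mathbb Ee^{Z_k}\le1+1/240$ for every $k$. Then
$$\mathbb EZ\le m/240,\qquad\Pr(Z>m/120)\le e^{-m/240}.\tag{6}$$

**Distinguishing $\zeta$ from $\zeta'$.** Put $S=\sum_j\varphi_j(\zeta_j)$ and $S'=\sum_j\varphi_j(\zeta_j')$. By (5) and (6), we have $\mathbb ES\ge\varepsilon m/20$. Moreover, $\sum_jb_j\ge\varepsilon m/30$ with probability at least $1-e^{-m/240}$.

Taken in the order $j=m,\dots,1$, the variables $\xi_j=\varphi_j(\zeta_j)-b_j$ are martingale differences. By (4), Lemma 12 and Jensen's inequality, $\mathbb E[e^{|\xi_j|}\mid\mathcal F_j]\le108^2$. For $|\theta|\le1$ we have $e^{\theta y}\le1+\theta y+\theta^2e^{|y|}$, and so
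$$\mathbb Ee^{\theta\sum_j\xi_j}\le e^{C\theta^2m}.$$
The same bound holds for $S'$. Markov's inequality, with $|\theta|$ a small multiple of $\varepsilon$, now gives
$$\rho\ge\Pr(S>\varepsilon m/60)-\Pr(S'>\varepsilon m/60)\ge1-3e^{-c\varepsilon^2m}.\tag{7}$$

For $\varepsilon^2m\le1$ we need a different estimate. Let $p$ be the density of $\zeta$ with respect to the uniform measure on $V^m$, and take norms in that measure. The density $p$ is a product of $m$ conditional densities, each with mean $1$ and within $4\varepsilon$ of $1$. Hence
$$\|p-1\|_2^2\le(1+16\varepsilon^2)^m-1\le C\varepsilon^2m.$$
Since $S'$ is a sum of independent centered variables with bounded fourth moments, $\|S'\|_4\le C\sqrt m$. By Hölder's inequality,
$$\frac{\varepsilon m}{20}\le\mathbb E\big[(p(\zeta')-1)S'\big]\le\|p-1\|_1^{1/2}\,\|p-1\|_2^{1/2}\,\|S'\|_4.$$
Thus $\rho=\frac12\|p-1\|_1\ge c\varepsilon\sqrt m$. If $\varepsilon^2m>1$, we can run this construction with $m^{-1/2}$ in place of $\varepsilon$. In all cases, then,
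$$\Delta(G)\ge c\min\{1,\varepsilon\sqrt m\}.\tag{8}$$

Use (7) when $\varepsilon^2m$ exceeds a sufficiently large constant, and (8) otherwise. This gives $\Delta(G)^2\ge1-e^{-c\varepsilon^2m}$, and (3) completes the proof. ∎

**Corollary 14.** *Fix $h$. Along any sequence of connected vertex-transitive networks, with $\varepsilon$ allowed to vary, $\Delta(G)\to0$ if and only if $\varepsilon^2N\to0$. If $\varepsilon^2N\to\infty$, then $\Delta(G)\to1$.*

The threshold is $\varepsilon\asymp(\log n)^{-1/2}$ on cycles and $\varepsilon\asymp(\log\log n)^{-1/2}$ on hypercubes. With binary opinions, a gain of $1-\delta$ means that at most $\delta n$ agents begin with opinion $1$, yet the consensus is at least $1-\delta$. On cycles, Theorem 11 gives $\delta\le n^{-c\varepsilon^2}$.

## 5 Independent Innate Opinions

The opinions in Theorem 11 are tailored to the network. The synthetic experiments of [1] instead draw them independently. In that case the factor $\sqrt N$ disappears, even though the planner sees all the opinions before acting.

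**Theorem 15.** *Let $G$ be connected and vertex-transitive, let $\varepsilon\le1/5$, and let the $s_i\in[0,1]$ be i.i.d. Then $\mathbb E\Delta(s)\le C\varepsilon$, where $C$ depends only on $h$.*

We need a standard estimate, whose path argument follows [11].

**Lemma 16.** *On a connected $d$-regular graph, for every $x\in\mathbb R^n$, $v\in V$ and $0<\tau\le n^2$,*
$$x_v^2\le5\tau^{-1/2}\big(x^{\mathsf T}x+\tau x^{\mathsf T}Lx\big).$$

*Proof.* Let $R=\{i:|x_i|\ge|x_v|/2\}$, so that $x^{\mathsf T}x\ge|R|x_v^2/4$. If $R=V$, we are done. Otherwise we use $x^{\mathsf T}Lx=\frac1d\sum_{ij\in E}(x_i-x_j)^2$.

If $|R|\le d/2$, the edges at $v$ give $x^{\mathsf T}Lx\ge x_v^2/8$. If $|R|>d/2$, take a shortest path $v=v_0,\dots,v_k$ to $V\setminus R$. The vertices $v_0,v_3,\dots$ with index at most $k-2$ have disjoint neighborhoods inside $R$, so $k\le1+3|R|/d\le5|R|/d$. Cauchy–Schwarz along the path gives $x^{\mathsf T}Lx\ge x_v^2/(4kd)$.

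In both cases $x^{\mathsf T}Lx\ge x_v^2/(20|R|)$. The claim follows from $|R|/4+\tau/(20|R|)\ge\sqrt\tau/5$. ∎

*Proof of Theorem 15.* Let $x_t$ be the greedy trajectory, and let $T$ be the power of two in $[n^2,2n^2)$. Since $\ln K\le1/24$, we have $K^{H_t}\le Ct^{1/24}$.

We first show that disagreement decays. Let $W$ be any campaign of $t\le T$ rounds. Lemma 16 with $\tau=\min(2ht,n^2)$, followed by Lemma 9, gives
$$(Wy)_v^2\le Ct^{-11/24}\,y^{\mathsf T}y\qquad\text{for all }y\in\mathbb R^n.$$
Equivalently, $\sum_iW_{vi}^2\le Ct^{-11/24}$.

By Theorem 5, $x_t(v)=F(s):=\max_W(Ws)_v$. Let $s^{(i)}$ be $s$ with its $i$th coordinate resampled. The Efron–Stein inequality [4, Theorem 3.1] states that
$$\operatorname{Var}F\le\sum_i\mathbb E\big(F(s)-F(s^{(i)})\big)_+^2.$$
If $W$ is optimal for $s$, then $F(s)-F(s^{(i)})\le W_{vi}$. Hence $\operatorname{Var}x_t(v)\le Ct^{-11/24}$. By symmetry, $\mathbb Ex_t(v)$ does not depend on $v$, so
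$$\mathbb E\,\sigma(x_t)^2\le Ct^{-11/24}\qquad(1\le t\le T).\tag{9}$$

Next we bound the gain in terms of the remaining disagreement. Put $v_k=hLx_k$ and $e_k=\langle x_k,v_k\rangle$. Since $x_{k-1}=x_k+\operatorname{Diag}(\beta^k)Lx_k$ and $\bar v_k=0$,
$$\bar x_k-\bar x_{k-1}\le\varepsilon\|v_k\|,\qquad e_{k-1}-e_k\ge2(1-\varepsilon)\|v_k\|^2\ge\|v_k\|^2.$$
Sum over $2t<k\le4t$ and use Cauchy–Schwarz. Then apply Lemma 9 to rounds $t+1,\dots,2t$, started from $x_t-\bar x_t\mathbf 1$. This gives
$$\bar x_{4t}-\bar x_{2t}\le\varepsilon\sqrt{2t\,e_{2t}}\le\varepsilon K^{H_t/2}\sigma(x_t).$$
By (9), the right side has expectation at most $C\varepsilon t^{-5/24}$. The sum over $t=1,2,4,\dots,T/4$ is at most $C\varepsilon$. The first two rounds add at most $4\varepsilon$, by Lemma 6.

Finally, Theorem 7 bounds the gain after round $T$ by
$$\sigma(x_T)\sqrt{K^N-1}\le\varepsilon\sqrt N\,K^{N/2}\sigma(x_T).$$
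By (1) and (9), its expectation is at most $C\varepsilon\sqrt{\ln n}\;n^{1/16-11/24}\le C\varepsilon$. ∎

## 6 Related Work

To our knowledge, the cumulative power of bounded susceptibility interventions has not been studied before. We review the closest work.

**Susceptibility Optimization.** The one-round problem is due to Abebe et al. [1]. Chan, Liang and Sozio [5] showed that its objective is not convex, contrary to a claim in [1], and solved it by local search; see also [2]. We do not use that claim. Theologis et al. [12] show that one round can realize any distribution of influence when resistances are unrestricted, and Tian et al. [13] design susceptibilities to improve collective accuracy. Theorem 7 limits the distributions that restricted resistances can realize in any number of rounds.

**Repeated Discussions.** Carrying equilibrium opinions into the next discussion gives the concatenated Friedkin–Johnsen model. Tian and Wang [14] study opinion formation over such sequences. Wang et al. [15] analyze a game in which agents choose their own stubbornness to maximize their social power. We take the dynamics from this literature and ask how the network limits a single planner.

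**Controlled Random Walks.** The idea that bounded changes of speed can accumulate across scales is known in one dimension. Fabes and Kenig [8] construct diffusions with singular transition probabilities. Gurel-Gurevich, Peres and Zeitouni [10] use a multiscale control of laziness to make a walk on $\mathbb Z$ polynomially more likely to end at the origin, and Armstrong and Zeitouni [3] obtain local asymptotics for controlled martingales. These are the closest precedents for Theorem 11 on cycles. Theorem 11 determines the order of the total variation effect on every finite connected vertex-transitive graph.

**Path Length of Gradient Flow.** Gupta, Balakrishnan and Ramdas [9] show that the worst-case length of gradient flow on a quadratic, relative to the initial distance, is $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$ in dimension $d$ with condition number $\kappa$. This is the counterpart, to first order in $\varepsilon$, of our $\varepsilon\sqrt N$ bound. It concerns the unperturbed trajectory, whereas Lemma 8 controls every trajectory the planner can create. Our factor $K$ is the classical Kantorovich constant of the interval $[1-\varepsilon,1+\varepsilon]$.

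## 7 Conclusion

A weak intervention on susceptibility compounds at most once per time scale of the network, however often it is repeated. On vertex-transitive networks, a constant fraction of the scales can be exploited when the innate opinions are suitably placed. For i.i.d. opinions on those networks and $\varepsilon\le1/5$, the expected gain stays $O(\varepsilon)$.

Several questions remain open. For general networks we have only the upper bound, and a matching lower bound would have to account for eigenvectors concentrated on few agents. We do not know whether Theorem 15 extends to all regular networks. The constant in Theorem 11 has not been optimized. Finally, one can ask how much compounding survives when, as in the budgeted problem of [1], only $k$ agents may be targeted in each round.
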